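# An elementary proof of global convergence for ℓ₀ norm based dictionary learning by proximal methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Dictionary learning with an $\ell_0$ penalty is a non-convex and discontinuous optimization problem. Bao, Ji, Quan and Shen proved that their alternating proximal method for this problem converges, as a whole sequence, to a critical point at a sub-linear rate. Their proof rests on the Kurdyka–Łojasiewicz theory of non-smooth semi-algebraic functions. We give a short proof of the same result that uses none of this theory. We reduce the analysis to one unconstrained polynomial, and prove the gradient inequality for it directly by a least squares argument. The proof is self-contained, and its deepest ingredient is the Puiseux expansion in one variable.

## 1. Introduction

Sparse coding describes each signal in a collection by a few atoms from a common dictionary. If the signals are the columns of $Y\in\mathbb R^{n\times p}$, a dictionary $D=[d_1,\dots,d_m]\in\mathbb R^{n\times m}$ and codes $C=(c_{ij})\in\mathbb R^{m\times p}$ can be learned together by solving

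$$
\min_{C,D}\ \tfrac12\|Y-DC\|_F^2+\lambda\|C\|_0
\quad\text{subject to}\quad \|d_k\|_2=1,\quad |c_{ij}|\le M. \tag{1}
$$

Here $\lambda,M>0$, and $\|C\|_0$ is the number of nonzero entries of $C$. Bao, Ji, Quan and Shen [3] introduced an alternating proximal method for (1). Their main theorem is its *global convergence*: from any starting point, the entire sequence of iterates tends to one critical point.

### 1.1. Motivation

It is easy to show that the squared lengths of the steps are summable. The difficulty is to show that the lengths themselves are summable. In [3], this is settled by checking that the objective is semi-algebraic and then quoting three results:

- the Kurdyka–Łojasiewicz (KL) inequality for non-smooth semi-algebraic functions [8];
- the convergence theorem for proximal alternating linearized minimization [9];
- a theorem on convergence rates [2].

The first depends in turn on quantifier elimination and on stratifications of semi-algebraic sets. A reader who wants the whole argument must therefore learn a good deal of real algebraic geometry. Quoting the classical Łojasiewicz inequality instead would not remove this burden, since that inequality contains the main difficulty.

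### 1.2. Main contributions

We prove both convergence theorems of [3], with no additional hypothesis and without quoting any gradient inequality or abstract convergence theorem. The proof has three parts.

1. A Lagrangian with cubed multipliers absorbs the sphere constraints, the bound constraints and the zero pattern of $C$ into one polynomial. We need neither subdifferential calculus nor identification of the final support.
2. The gradient inequality for polynomials follows from one auxiliary least squares problem. The coordinates of its minimizers are eigenvalues of matrices depending on a single parameter, so they have Puiseux expansions. The chain rule then finishes the argument.
3. One application of the Cauchy–Schwarz inequality gives convergence and the rate together, with no case distinction on the exponent.

The second part is the main simplification, as it replaces all of the semi-algebraic geometry by less than a page. The proof also shows that the exponent in the rate can be chosen to depend only on $m,n,p$.

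## 2. Related work

The earlier work closest to ours falls into three groups.

**KL based analysis.** The analysis in [3] and in its journal successor [4] follows the framework of Attouch and Bolte [2] and of Bolte, Sabach and Teboulle [9]. Recent work on block proximal methods, *e.g.* [19], still takes the KL inequality as its input. Our descent estimate and our passage to the limit in the proximal subproblems are standard parts of this framework.

**Reduction to smooth functions.** Absil, Mahony and Andrews [1] derived convergence of descent methods from the classical inequality of Łojasiewicz [16]. Uschmajew [17] applied their result to the higher-order power method. Hu and Li [14] and Hu and Ye [15] obtained rates for tensor approximation by applying the polynomial inequality to a Lagrangian. We borrow that idea, and cube the multipliers so that one polynomial serves all active sets. These papers all quote the gradient inequality. Proving decay of the values first and then applying Cauchy–Schwarz is also a known device, used for example by Colding and Minicozzi [10].

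**Proofs of the gradient inequality.** Existing proofs use the structure theory of semianalytic or subanalytic sets, including curve selection [16, 7, 18], or resolution of singularities [12]. For polynomials, D'Acunto and Kurdyka [11] obtained explicit exponents by studying the points where the gradient is smallest on each level set. Our least squares problem is a penalized version of that construction, and the final differentiation along an arc is classical.

Adding high even powers of the variables to turn the critical point equations into an eigenvalue problem is the method of Hanzon and Jibetean [13], based on Stetter–Möller matrices. Related deformations are standard in algorithmic real algebraic geometry [5, 6]. What we have not seen elsewhere is the penalty (8), in which one parameter fixes both the level and the weights. It produces the required arc with no genericity argument and no second limit.

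## 3. Algorithm and convergence analysis

### 3.1. Problem formulation

We write $\|\cdot\|$ for the Euclidean norm, which for matrices is the Frobenius norm. Let $\mathcal C$ and $\mathcal X$ be the compact sets of codes and dictionaries allowed in (1). For $z=(C,D)$, the objective is $H=Q+R$, where

$$
Q(z)=\tfrac12\|Y-DC\|^2,\qquad R(z)=R_0(C)+\sum_{k=1}^mR_k(d_k).
$$

Here $R_0(C)=\lambda\|C\|_0$ on $\mathcal C$, and $R_k=0$ on the unit sphere for $k\ge1$. Outside these sets the functions equal $+\infty$. Thus $R$ is lower semi-continuous.

### 3.2. Alternating proximal method

The variable $z$ has the $m+1$ blocks $C,d_1,\dots,d_m$, numbered $0,\dots,m$. Fix $\rho>1$ and $\underline\tau>0$. Let $u$ be the current value of block $k$, and let $g$ be the partial gradient of $Q$ in that block at the current point. To *update* the block is to replace $u$ by any

$$
u^+\in\arg\min_{u'}\ R_k(u')+\langle g,u'-u\rangle+\frac\tau2\|u'-u\|^2,
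\qquad \tau=\max\{\rho L,\underline\tau\}. \tag{2}
$$

The number $L$ is a Lipschitz constant of this partial gradient as a function of the block. As in [3], we take $L=\|D^\top D\|$ for the code and $L=[CC^\top]_{kk}$ for the atom $d_k$, both evaluated at the current point. Any other bounded choice of Lipschitz constants works equally well.

> **Algorithm 1** (Bao, Ji, Quan and Shen [3])
>
> Start from any $(C^{(-1)},D^{(0)})$. For $\ell=0,1,\dots$:
>
> (a) Update the code by (2), obtaining $C^{(\ell)}$.
>
> (b) Update $d_1,\dots,d_m$ in turn by (2), obtaining $D^{(\ell+1)}$.

**Remark.** Completing the square turns (2) into the subproblems (13) of [3]. There they are solved by a gradient step followed by thresholding and clipping for the code, and by normalization for an atom. The clipping printed in [3, (14)] must be read as two-sided, so that the result lies in $\mathcal C$. We use only (2), and ties may be broken arbitrarily.

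Put
$$
z_\ell=(C^{(\ell-1)},D^{(\ell)}),\qquad \Delta_\ell=\|z_\ell-z_{\ell-1}\|.
$$
Let $g_\ell$ collect the $m+1$ partial gradients used in passing from $z_{\ell-1}$ to $z_\ell$. From $z_1$ onward, all points visited lie in $\mathcal C\times\mathcal X$. Hence all the numbers $\tau$ are bounded by some $\bar\tau$.

**Proposition 3.1.** *There are $a,K>0$ such that, for all $\ell\ge2$,*

$$
H(z_{\ell-1})-H(z_\ell)\ge a\Delta_\ell^2, \tag{3}
$$

$$
\|g_\ell-\nabla Q(z_\ell)\|\le K\Delta_\ell. \tag{4}
$$

**Proof.** One update changes $Q$ by at most $\langle g,u^+-u\rangle+\frac L2\|u^+-u\|^2$. Comparing $u^+$ with $u$ in (2) shows that it changes $R$ by at most $-\langle g,u^+-u\rangle-\frac\tau2\|u^+-u\|^2$. Since $\tau-L\ge(1-1/\rho)\underline\tau$, summing over the blocks gives (3) with $a=\frac12(1-1/\rho)\underline\tau$.

Each block of $g_\ell$ is evaluated at a point of $\mathcal C\times\mathcal X$ within distance $\Delta_\ell$ of $z_\ell$. The polynomial map $\nabla Q$ is Lipschitz on this compact set, which gives (4). ∎

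## 4. Global convergence of Algorithm 1

We recall the notion of critical point used in [3].

**Definition.** Let $H(\bar z)<\infty$. The *Fréchet subdifferential* $\hat\partial H(\bar z)$ consists of the vectors $v$ such that
$$
H(z)\ge H(\bar z)+\langle v,z-\bar z\rangle-o(\|z-\bar z\|)\qquad\text{as }z\to\bar z.
$$
The *limiting subdifferential* $\partial H(\bar z)$ consists of the limits of vectors $v_j\in\hat\partial H(x_j)$, where $x_j\to\bar z$ and $H(x_j)\to H(\bar z)$. In particular, it contains $\hat\partial H(\bar z)$. The point $\bar z$ is *critical* if $0\in\partial H(\bar z)$.

**Theorem 4.1 (Global convergence).** *Every sequence $(C^{(\ell)},D^{(\ell)})$ produced by Algorithm 1 is Cauchy, and its limit $(\bar C,\bar D)$ is a critical point of (1).*

**Proof.** This is given in Appendix A.

**Theorem 4.2 (Sub-linear rate).** *There is $\theta\in(\frac12,1)$, depending only on $m,n,p$, with the following property. For every such sequence there is $\omega>0$ such that*

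$$
\|(C^{(\ell)},D^{(\ell)})-(\bar C,\bar D)\|\le\omega\,\ell^{-\frac{1-\theta}{2\theta-1}}\qquad(\ell\ge1). \tag{5}
$$

**Proof.** This is given in Appendix B.

**Remark.** The minus sign in the exponent is missing from [3, (17)], but appears in Appendix B of that paper. We make no attempt to optimize $\theta$. Much better exponents for the gradient inequality are obtained in [11] by heavier methods.

## 5. Summary

We have proved the global convergence and the sub-linear rate of the method of [3] using calculus, linear algebra and Puiseux expansions. Along the iterates, the objective agrees with one polynomial up to finitely many additive constants. The gradient inequality for that polynomial follows from a one-parameter eigenvalue problem, so no theory of semi-algebraic sets is needed.

## References

[1] P.-A. Absil, R. Mahony, and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

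[2] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 2009.

[3] C. Bao, H. Ji, Y. Quan, and Z. Shen. ℓ₀ norm based dictionary learning by proximal methods with global convergence. In *CVPR*, 2014.

[4] C. Bao, H. Ji, Y. Quan, and Z. Shen. Dictionary learning for sparse coding: algorithms and convergence analysis. *IEEE Trans. Pattern Anal. Mach. Intell.*, 2016.

[5] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[6] S. Basu and M.-F. Roy. Quantitative curve selection lemma. arXiv:1803.00505, 2018.

[7] E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.

[8] J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota. Clarke subgradients of stratifiable functions. *SIAM J. Optim.*, 2007.

[9] J. Bolte, S. Sabach, and M. Teboulle. Proximal alternating linearized minimization for nonconvex and nonsmooth problems. *Math. Program.*, 2014.

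[10] T. H. Colding and W. P. Minicozzi II. Uniqueness of blowups and Łojasiewicz inequalities. *Ann. of Math.*, 2015.

[11] D. D'Acunto and K. Kurdyka. Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials. *Ann. Polon. Math.*, 2005.

[12] P. M. N. Feehan. Resolution of singularities and geometric proofs of the Łojasiewicz inequalities. *Geom. Topol.*, 2019.

[13] B. Hanzon and D. Jibetean. Global minimization of a multivariate polynomial using matrix methods. *J. Global Optim.*, 2003.

[14] S. Hu and G. Li. Convergence rate analysis for the higher order power method in best rank one approximations of tensors. *Numer. Math.*, 2018.

[15] S. Hu and K. Ye. Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations. arXiv:1912.04085, 2019.

[16] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS notes, 1965.

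[17] A. Uschmajew. A new convergence proof for the higher-order power method and generalizations. arXiv:1407.4586, 2014.

[18] G. Valette. On subanalytic geometry. arXiv:2507.23622, 2025.

[19] W. Yang. Controlled block proximal linearized method for nonconvex and nonsmooth optimization. arXiv:2610.34390, 2026.

## Appendix A. Proof of Theorem 4.1

We first replace the constrained problem by a polynomial.

**Lemma A.1.** *There are a polynomial $f$ of degree $6$ in $N=m(n+2p+1)$ variables, a bounded sequence $y_\ell\in\mathbb R^N$ and a constant $b>0$ such that*

$$
f(y_\ell)=Q(z_\ell),\qquad \|\nabla f(y_\ell)\|\le b\Delta_\ell\qquad(\ell\ge2). \tag{6}
$$

**Proof.** Let $h_\nu(z)$ run through the $mp+m$ polynomials $c_{ij}(c_{ij}^2-M^2)$ and $\|d_k\|^2-1$, and set
$$
f(z,\beta)=Q(z)+\sum_\nu\beta_\nu^3\,h_\nu(z).
$$

Consider the updates leading from $z_{\ell-1}$ to $z_\ell$. Let $v_\ell$ have the blocks $g+\tau(u^+-u)$, which are the gradients at $u^+$ of the smooth part of (2). If a code entry of $z_\ell$ is not $0$ or $\pm M$, it can be moved slightly in either direction without changing $R$. By minimality, the corresponding entry of $v_\ell$ vanishes. Minimality also shows that each atom block of $v_\ell$ is normal to the sphere at the new atom. Since every real number is a cube, we can therefore write

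$$
v_\ell=-\sum_\nu\beta_{\ell,\nu}^3\nabla h_\nu(z_\ell),
\qquad\text{with }\beta_{\ell,\nu}=0\text{ whenever }h_\nu(z_\ell)\ne0. \tag{7}
$$

The gradients $\nabla h_\nu(z_\ell)$ with $h_\nu(z_\ell)=0$ are mutually orthogonal and have norm $M^2$, $2M^2$ or $2$. As the sequence $v_\ell$ is bounded, so is $y_\ell=(z_\ell,\beta_\ell)$. By (7),
$$
f(y_\ell)=Q(z_\ell),\qquad \nabla_\beta f(y_\ell)=0,\qquad \nabla_zf(y_\ell)=\nabla Q(z_\ell)-v_\ell.
$$
Finally, $\|v_\ell-g_\ell\|\le\bar\tau\Delta_\ell$, so (4) gives (6) with $b=K+\bar\tau$. ∎

Next we recall Puiseux's theorem, together with its standard proof. A *series in $t^{1/\kappa}$* is a sum $\sum_{j\ge j_0}a_jt^{j/\kappa}$, with $j_0\in\mathbb Z$ and $a_j\in\mathbb C$, that converges for small $t>0$. Such series can be added, multiplied and differentiated term by term.

**Lemma A.2 (Puiseux).** *Let $P(t,X)$ be monic of degree $E$ in $X$, with coefficients in $\mathbb R[1/t]$, and let $\kappa=E!$. There are finitely many series in $t^{1/\kappa}$ whose values, for each small $t>0$, include all roots of $P(t,\cdot)$.*

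**Proof.** Remove repeated factors of $P$, so that its discriminant is a nonzero polynomial in $1/t$. For $t$ in a small punctured complex disc, the roots are then simple, and hence locally holomorphic. Continuing them once around $0$ permutes them, and the order of the permutation divides $\kappa$. After the substitution $t=s^\kappa$, they are therefore single-valued holomorphic functions of $s$ on a punctured disc. Each root has modulus at most one plus the largest modulus of a coefficient, so it has at worst a pole at $s=0$. The Laurent expansions are the required series. ∎

The main step is the following proof of Łojasiewicz's inequality for polynomials.

**Lemma A.3.** *Let $f$ be a real polynomial of degree $e\ge1$ on $\mathbb R^N$. Put $\kappa=\big((2e+1)^N\big)!$ and let $1-1/\kappa<\theta<1$. For each bounded set $B\subset\mathbb R^N$ there is $\delta>0$ such that*
$$
\|\nabla f(y)\|\ge f(y)^\theta\qquad\text{whenever }y\in B\text{ and }0\le f(y)<\delta.
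$$

**Proof.** Suppose not. Then there are $y^{(j)}\in B$ such that the values $t_j=f(y^{(j)})$ are positive and tend to $0$, while $\|\nabla f(y^{(j)})\|<t_j^\theta$.

*Step 1: pass to minimizers.* For $t>0$, define

$$
\Phi_t(x)=\Big(x_1^{e+1},\ \dots,\ x_N^{e+1},\ \frac{\nabla f(x)}{t},\ \frac{f(x)-t}{t^2}\Big). \tag{8}
$$

The function $\|\Phi_{t_j}\|^2$ is coercive, so it has a minimizer $x^{(j)}\in\mathbb R^N$. Since $B$ is bounded,

$$
\|\Phi_{t_j}(x^{(j)})\|\le\|\Phi_{t_j}(y^{(j)})\|=O(t_j^{\theta-1})=o(t_j^{-1/\kappa}). \tag{9}
$$

*Step 2: the minimizers lie on finitely many arcs.* The polynomial $\|\Phi_t(x)\|^2$ equals $\sum_ix_i^{2e+2}$ plus terms of degree at most $2e$ in $x$. Its critical point equations therefore have the form

$$
x_i^{2e+1}=\pi_i(t,x),\qquad i=1,\dots,N, \tag{10}
$$

where $\pi_i$ has total degree less than $2e$ in $x$ and coefficients in $\mathbb R[1/t]$.

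Let $w(x)$ be the vector of the $(2e+1)^N$ monomials in which every exponent is at most $2e$. Any other monomial can be rewritten by (10) in terms of monomials of smaller total degree. By induction on the degree, every monomial reduces to an $\mathbb R[1/t]$-linear combination of the entries of $w$. Hence there are square matrices $A_i(t)$ over $\mathbb R[1/t]$ such that every solution $(t,x)$ of (10) satisfies
$$
x_i\,w(x)=A_i(t)\,w(x).
$$

One entry of $w(x)$ is $1$, so $x_i$ is an eigenvalue of $A_i(t)$. Apply Lemma A.2 to the characteristic polynomials of $A_1,\dots,A_N$. By the pigeonhole principle, after passing to a subsequence, there is one vector $\gamma=(\gamma_1,\dots,\gamma_N)$ of series in $t^{1/\kappa}$ such that $x^{(j)}=\gamma(t_j)$ for all $j$.

*Step 3: differentiate along the arc.* Each component of $\Phi_t(\gamma(t))$ is a series in $t^{1/\kappa}$. If one of them contained a negative power, its modulus would be at least a positive multiple of $t^{-1/\kappa}$ for small $t$, contrary to (9). Reading off the components in (8), we find that
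$$
\nabla f(\gamma(t))=t\,U(t),\qquad f(\gamma(t))=t+t^2V(t),
$$
where none of the series $\gamma_i$, $U_i$, $V$ contains a negative power. Any such series $S$ stays bounded and satisfies $tS'(t)\to0$ as $t\downarrow0$. But the chain rule gives
$$
1+2tV(t)+t^2V'(t)=\frac{d}{dt}f(\gamma(t))=\sum_{i=1}^NU_i(t)\cdot t\gamma_i'(t).
$$
As $t\downarrow0$, the left side tends to $1$ and the right side tends to $0$. This is a contradiction. ∎

**Proof of Theorem 4.1.** Take $f$, $y_\ell$ and $b$ from Lemma A.1. Fix $\theta$ as in Lemma A.3, with $e=6$ and $N=m(n+2p+1)$. Then $\frac12<\theta<1$. Put
$$
q=\frac1{2\theta-1}>1,\qquad \sigma=\frac{q-1}2=\frac{1-\theta}{2\theta-1}>0.
$$

*Decay of the values.* By (3), $H(z_\ell)$ decreases to a limit $H_*\ge0$. Let $r_\ell=H(z_\ell)-H_*$. By (6), $r_\ell$ is the value at $y_\ell$ of one of the polynomials
$$
f+\lambda s-H_*,\qquad s=0,1,\dots,mp,
$$
all of which have gradient $\nabla f$. Applying Lemma A.3 to each of them gives $r_\ell^\theta\le b\Delta_\ell$ for all $\ell$ beyond some $\ell_0\ge2$. With $\eta=a/b^2$, inequality (3) now yields

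$$
r_\ell+\eta\,r_\ell^{1+1/q}\le r_{\ell-1}\qquad(\ell>\ell_0). \tag{11}
$$

Let $\varepsilon_\ell=W\ell^{-q}$, where $W$ is so large that $\varepsilon_{\ell_0}\ge r_{\ell_0}$ and $\eta W^{1/q}\ge q2^{q+1}$. For $\ell\ge2$, the mean value theorem gives
$$
\varepsilon_{\ell-1}\le\varepsilon_\ell+qW(\ell/2)^{-q-1}\le\varepsilon_\ell+\eta\,\varepsilon_\ell^{1+1/q}.
$$
The function $r\mapsto r+\eta r^{1+1/q}$ is strictly increasing on $[0,\infty)$. Thus (11) and induction show that $r_\ell\le W\ell^{-q}$ for all $\ell\ge\ell_0$.

*Convergence.* For $\ell\ge\ell_0$, the Cauchy–Schwarz inequality and (3) give
$$
\sum_{j=\ell+1}^{2\ell}\Delta_j\le\Big(\ell\sum_{j>\ell}\Delta_j^2\Big)^{1/2}\le\Big(\frac{\ell\,r_\ell}a\Big)^{1/2}\le\sqrt{W/a}\;\ell^{-\sigma}.
$$
Adding these bounds for $\ell,2\ell,4\ell,\dots$, we obtain

$$
\sum_{j>\ell}\Delta_j\le\frac{\sqrt{W/a}}{1-2^{-\sigma}}\;\ell^{-\sigma}\qquad(\ell\ge\ell_0). \tag{12}
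$$

So $z_\ell$ is a Cauchy sequence, with a limit $\bar z=(\bar C,\bar D)\in\mathcal C\times\mathcal X$. The pair $(C^{(\ell)},D^{(\ell)})$ is within $\Delta_{\ell+1}$ of $z_\ell$, and hence has the same limit.

*Criticality.* Fix $z\in\mathcal C\times\mathcal X$. In each update (2) leading from $z_{\ell-1}$ to $z_\ell$, compare $u^+$ with the corresponding block of $z$. Summing over the blocks and discarding the nonnegative terms $\frac\tau2\|u^+-u\|^2$ gives
$$
R(z_\ell)\le R(z)+\langle g_\ell,z-z_\ell\rangle+\frac{\bar\tau}2\|z-z_{\ell-1}\|^2.
$$
By (4), $g_\ell\to\nabla Q(\bar z)$. Since $R$ is lower semi-continuous,
$$
R(\bar z)\le R(z)+\langle\nabla Q(\bar z),z-\bar z\rangle+\frac{\bar\tau}2\|z-\bar z\|^2.
$$
This also holds for $z\notin\mathcal C\times\mathcal X$, where $R(z)=+\infty$. The inner product equals $Q(z)-Q(\bar z)+O(\|z-\bar z\|^2)$ as $z\to\bar z$. Therefore $H(z)\ge H(\bar z)-O(\|z-\bar z\|^2)$, and $0\in\hat\partial H(\bar z)\subset\partial H(\bar z)$. ∎

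## Appendix B. Proof of Theorem 4.2

The exponent $\theta$ fixed in Appendix A depends only on $m,n,p$. For $\ell\ge\ell_0$, the estimate (12) gives
$$
\|(C^{(\ell)},D^{(\ell)})-\bar z\|\le\Delta_{\ell+1}+\|z_\ell-\bar z\|\le2\sum_{j>\ell}\Delta_j\le\frac{2\sqrt{W/a}}{1-2^{-\sigma}}\;\ell^{-\frac{1-\theta}{2\theta-1}}.
$$
Enlarging the constant to cover the finitely many indices $1\le\ell<\ell_0$ proves (5). ∎
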